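# The Exact Local Minimax Error of Mean Progress Curves under Adaptive Sharing of Random Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean progress curve of a simulation-optimization solver is estimated by running the solver repeatedly and then simulating the solutions it recommends. Eckman, Henderson and Shashaani analyzed two ways of assigning random numbers in the second stage. We determine the best performance over all assignments, including adaptive ones, and over all estimators. We keep their assumptions: a bounded objective, a given optimal solution and unbiased replications with bounded variance. The solver and the random-number streams are treated as black boxes. We obtain an exact formula for the local asymptotic minimax mean squared error, at one time or summed over the whole curve. For any prescribed tolerance, a single procedure attains this value to within that tolerance on every problem, without knowing the objective or the noise. On some problems, designs that do not share random numbers across solver runs lose an arbitrarily large factor. So do designs that fix the use of each stream before seeing its output.

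## 1 Introduction and Motivation

A simulation-optimization solver searches for a minimizer of an objective that is observed only through noisy simulation output. Its performance can be summarized by the *mean progress curve*, the expected fraction of the initial optimality gap that remains as the solver spends its budget. Estimating this curve takes two levels of simulation: *macroreplications* of the solver, and *postreplications* at the solutions it recommends. The experimenter must decide which postreplications use common random numbers (CRN).

Theorem 1 of Eckman et al. [2021] treats a ratio-of-averages estimator, at one time, under two designs; see Eckman et al. [2023] for the journal version of that paper. When different macroreplications receive independent streams, the asymptotic variance is of order $1/c$, where $c$ is the total budget. When all macroreplications receive the same streams, convergence is typically slower. Those authors therefore advise against CRN across macroreplications. Their theorem leaves open whether another design or estimator does better, and by how much.

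The closest answers come from multifidelity simulation. For finitely many outputs with known covariances, Schaden and Ullmann [2020] find the best *linear* unbiased estimator and the best allocation of streams to groups of outputs *fixed in advance*. Croci et al. [2023] treat several targets, and Xu et al. [2022] learn a linear design from a pilot sample. In statistics, Gilbert et al. [2014] optimize two-phase designs, in which a first measurement determines whether a second is taken. Armstrong [2022] gives efficiency bounds for experiments that adapt from one sampled unit to the next. In our setting there may be a continuum of solutions, their joint output law is unknown, and a stream may be revisited at any solution at any time. We know of no earlier determination of the optimal error in this setting.

Our results use only the four assumptions of Eckman et al. [2021], restated in Section 2. They concern procedures that can reuse streams but cannot look inside the streams or the solver.

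- We give a formula for a constant $V^*$ and prove that no procedure has local asymptotic minimax mean squared error below $V^*/c$. The error may be taken at one time or summed over the curve.
- For each $\eta>0$ we construct one procedure whose error is asymptotically at most $(1+\eta)V^*/c$ on every problem. No smoothness and no moments beyond the second are needed.
- We show that $V^*$ never exceeds the best variance constant of the independent design of Eckman et al. [2021]. It is strictly smaller under a positive-correlation condition.
- We show that fixed groups and linear combinations suffice when outputs are jointly Gaussian. In general, fixed groups can lose an arbitrarily large factor, whatever estimator is used.

Section 2 defines procedures and their risk. Section 3 defines $V^*$, and Section 4 bounds it in two examples. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

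## 2 Problems, Procedures and Risk

Let the domain $\mathcal D$ be a Borel subset of a Euclidean space. A *stream* of random numbers is represented by a uniform random variable $\xi$ on $[0,1]$. Simulating solution $x$ on that stream returns $Y(x)=Y(x,\xi)$, where $Y$ is jointly measurable. We write $\|\cdot\|$ for the $L^2$ norm over $\xi$ and $|\cdot|$ for the Euclidean norm. For a random vector $g$, let $\operatorname{sd}(g):=(\mathbb E|g-\mathbb Eg|^2)^{1/2}$.

Let $f$ be the objective and $x_0$ the solver's initial solution. We state the assumptions for minimization.

**A1** The function $f$ is bounded and is minimized at a given solution $x^*$.

**A2** The initial gap $s:=f(x_0)-f(x^*)$ is positive.

**A3** For every $x$, $\mathbb EY(x)=f(x)$.

**A4** The variances $\sigma^2(x):=\operatorname{var}Y(x)$ are positive and bounded in $x$.

Fix fractions $t_1,\dots,t_q$ of the solver's budget $T$. A macroreplication costs $\tau=T\max_it_i>0$ replications. It returns the vector $X=(X_1,\dots,X_q)$ of solutions recommended at those times. Let $P$ be the law of $X$, with marginals $P_i$, and write $f(X):=(f(X_1),\dots,f(X_q))$. The target is the vector $\mu$ with entries

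$$\mu_i:=\frac{\mathbb Ef(X_i)-f(x^*)}{f(x_0)-f(x^*)}.$$

The case $q=1$ is that of Eckman et al. [2021]. Taking $t_i=i/T$ for $i=1,\dots,T$ gives the whole curve. We call $(P,Y)$ an *instance*.

A *procedure* with budget $c$ has access to independent macroreplications and, independently of them, to i.i.d. streams $\xi_1,\xi_2,\dots$. At each step it uses its past observations, and possibly extra randomization, to choose measurably among three actions:

1. Pay $\tau$ and observe a new copy of $X$.
2. Pay $1$ and observe $Y(x,\xi_n)$, for any $x\in\mathcal D$ and any old or new stream index $n$.
3. Stop and report an estimate $\widehat\mu$.

The total payment may not exceed $c$.

Remark: A procedure sees neither the values $\xi_n$ nor the solver's internal replications, and it cannot interrupt a macroreplication. Methods that need such access, such as quasi-Monte Carlo, are outside our scope.

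A procedure that always reports the same vector is perfect on some instances. Optimality must therefore be judged over neighborhoods, as in Hájek [1972]. Define

$$\Pi:=\frac{P_1+\dots+P_q+\delta_{x_0}+\delta_{x^*}}{q+2},\qquad d(Y',Y'')^2:=\int\|Y'(x)-Y''(x)\|^2\,\Pi(dx),$$

where $\delta_x$ is the point mass at $x$. Let $b:=1+\sup_x\|Y(x)\|$. For $\delta>0$, let $\mathcal U_\delta$ consist of the instances $(P',Y')$ that satisfy A1–A4 with the same $x_0$ and $x^*$, and for which

$$\|P'-P\|_{TV}\le\delta,\qquad d(Y',Y)\le\delta,\qquad \sup_x\|Y'(x)\|\le b.$$

With primes marking quantities that belong to $(P',Y')$, the *local risk* of a procedure is

$$\mathcal R_{c,\delta}:=\sup_{(P',Y')\in\mathcal U_\delta}c\,\mathbb E'|\widehat\mu-\mu'|^2.$$

## 3 Probes and Prices

Let $\lambda$ be the vector of signed measures $\lambda_i:=P_i-\mu_i\delta_{x_0}-(1-\mu_i)\delta_{x^*}$, and define

$$W(\xi):=\int Y(x,\xi)\,\lambda(dx),\qquad v:=\operatorname{sd}(f(X)).$$

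The equation $\mathbb EW=0$ characterizes $\mu$. Computing $W$ on even one stream may require simulating every solution the solver could recommend. We therefore split $W$ into cheaper pieces.

Let $\mathcal D_0$ be the set of $x$ such that $\Pi\{x':\|Y(x')-Y(x)\|<\epsilon\}>0$ for all $\epsilon>0$. It contains $x_0$ and $x^*$, and $\Pi(\mathcal D_0)=1$ because $L^2$ is separable.

A *probe* $\pi$ is a deterministic, measurable rule for using one stream. It simulates at least one solution from some finite subset of $\mathcal D_0$, one at a time and without repetition. After each output, it uses the outputs seen so far to choose the next solution or to stop. Let $C_\pi\ge1$ be its expected number of replications, and let $\mathcal F_\pi$ be the $\sigma$-field generated by what it observes. A probe that always simulates the same set is a *fixed group*.

A *decomposition* of a random vector $g(\xi)$ is a finite or countable sum $g=\sum_jg_j$ in which each $g_j$ is $\mathcal F_{\pi_j}$-measurable for some probe $\pi_j$. Equality is meant in $L^2$ after centering $g$ and each term. The *price* of the decomposition is $\sum_j\sqrt{C_{\pi_j}}\operatorname{sd}(g_j)$. Define

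$$\Gamma(g):=\inf\Big\{\sum_j\sqrt{C_{\pi_j}}\operatorname{sd}(g_j):\ g=\sum_jg_j\Big\}.\tag{1}$$

Prices come from the allocation formula of multilevel Monte Carlo [Giles, 2008]. If each $g_j$ is averaged over its own streams, with optimal sample sizes, then variance times expected cost equals the squared price.

The constant of interest is

$$V^*:=\frac{\big(\sqrt\tau\,v+\Gamma(W)\big)^2}{s^2}.\tag{2}$$

The triangle inequality gives $\Gamma(W)\ge\operatorname{sd}(W)$, and Lemma 1 in Appendix A gives $\Gamma(W)<\infty$.

For comparison, let $q=1$ and $U:=\mu Y(x_0)+(1-\mu)Y(x^*)$. The independent design of Eckman et al. [2021] uses $M$ macroreplications, $N$ postreplications for each, and $L$ paired replications at $x_0$ and $x^*$. It costs $c=\tau M+MN+2L$. Their Theorem 1 and its proof give the asymptotic variance

$$\frac1{s^2}\Big(\frac{\mathbb E\sigma^2(X)}{MN}+\frac{v^2}{M}+\frac{\operatorname{var}U}{L}\Big).$$

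By the Cauchy–Schwarz inequality, this is at least $V_{\rm ind}/c$ for every allocation, where

$$V_{\rm ind}:=\frac{\big(\sqrt\tau\,v+\sqrt{\mathbb E\sigma^2(X)}+\sqrt2\operatorname{sd}(U)\big)^2}{s^2}.$$

## 4 Examples

Both examples have $q=1$. The first shows that postreplications matter even when macroreplications are expensive.

**Example 1 (an accurate solver).** Suppose that $\|Y(x)-Y(x^*)\|\le K|x-x^*|$ and $f(x)-f(x^*)\le K|x-x^*|^2$ for some constant $K$. Suppose also that $\mathbb E|X-x^*|^4=O(\tau^{-2})$ as the solver's budget grows. Then $v$ and $\mu$ are $O(1/\tau)$. Write

$$W=\int[Y(x)-Y(x^*)]\,P(dx)-\mu[Y(x_0)-Y(x^*)].$$

Pairing each solution with $x^*$, as in Lemma 1, gives $\Gamma(W)=O(\tau^{-1/2})$. Hence $V^*=O(1/\tau)$. In contrast, $V_{\rm ind}$ stays bounded away from zero, because $\operatorname{sd}(U)\to\sigma(x^*)$.

**Example 2 (a rare disruption).** Let $\mathcal D$ consist of $x_0$, $x^*$ and solutions labeled $1,\dots,J$. Let $X$ be uniform on the latter. A stream determines an indicator $I$ with mean $1/J$ and fair signs $\zeta_0,\zeta_*,\zeta_1,\dots,\zeta_J$, all independent. Set

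$$Y(x_0)=1+\zeta_0/J,\qquad Y(x^*)=\zeta_*/J,\qquad Y(j)=\tfrac12+I\zeta_j.$$

Then $s=1$, $\mu=1/2$, $v=0$ and

$$W=\frac IJ\sum_{j=1}^J\zeta_j-\frac{\zeta_0+\zeta_*}{2J}.$$

Consider the probe that simulates solution $1$ and continues to $2,\dots,J$ only if it sees a disruption. It has expected cost below $2$. It computes the first term of $W$, whose standard deviation is $1/J$. Simulating $x_0$ and $x^*$ separately adds $1/J$ to the price. Thus $V^*\le(1+\sqrt2)^2/J^2<6/J^2$.

## 5 How Much Can Common Random Numbers Save?

### 5.1 The Optimal Error

A *family* of procedures contains one procedure for each budget $c$. The next result is proved in Appendix A.

**Theorem 1** *Consider procedures as defined in Section 2, and let $V^*$ be given by (2).*

1. *At every instance satisfying A1–A4, every family of procedures satisfies*
$$\liminf_{c\to\infty}\mathcal R_{c,\delta}\ge V^*\quad\text{for every }\delta>0.$$

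2. *For every $\eta>0$ there is a family of procedures, depending only on $\eta,\tau,q,\mathcal D,x_0$ and $x^*$, such that at every instance satisfying A1–A4,*
$$\lim_{\delta\downarrow0}\limsup_{c\to\infty}\mathcal R_{c,\delta}\le(1+\eta)V^*.$$
*In particular, $\limsup_{c\to\infty}c\,\mathbb E|\widehat\mu-\mu|^2\le(1+\eta)V^*$ at the instance itself.*

Together, the two parts identify $V^*$ as the local asymptotic minimax constant. Since $\operatorname{sd}(W)\le\Gamma(W)$, this constant vanishes exactly when $f(X)$ and $W$ are both almost surely constant. In all other cases, the rate $c^{-1/2}$ cannot be improved in the local minimax sense.

A general procedure may interleave streams and return to old ones in the light of new data. Theorem 1 shows that this freedom has no first-order value. After a pilot, it is enough to run predetermined probes on fresh streams and add the resulting averages.

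### 5.2 Comparison with Earlier Designs

Call a procedure *fixed-group* if it chooses all solutions to be simulated on a stream before seeing any output of that stream. The choice may depend on all earlier data, and the estimator may be nonlinear. This class contains both designs of Eckman et al. [2021] and the group designs of Schaden and Ullmann [2020]. The next result is proved in Appendix B.

**Proposition 1** *Let the instance satisfy A1–A4.*

1. *If $q=1$, then $V^*\le V_{\rm ind}$. The inequality is strict if $P\{x:\operatorname{cov}(Y(x),U)>0\}>0$.*

2. *If the outputs $\{Y(x):x\in\mathcal D\}$ are jointly Gaussian, then $\Gamma(W)$ is unchanged when (1) is restricted to fixed groups and linear functions $g_j$.*

3. *In Example 2, where $V^*<6/J^2$, fix any $\delta>0$. Every family of fixed-group procedures has $\liminf_c\mathcal R_{c,\delta}\ge1/J$. Every family that uses each stream at no more than $r$ of the solutions $1,\dots,J$, where $r\ge1$, has $\liminf_c\mathcal R_{c,\delta}\ge1/(rJ)$.*

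For finitely many solutions, the restricted problem in Part 2 is the allocation problem for best linear unbiased estimators. With Gaussian outputs, therefore, adaptive and nonlinear methods cannot improve on the postreplication term that those estimators achieve.

Part 3 shows that this fails in general, by a factor of at least $J/6$. The case $r=1$ covers every design without CRN across macroreplications, even one that shares streams with $x_0$ and $x^*$. Larger values of $r$ show that no universal cap on the number of solutions sharing a stream is compatible with optimality.

## 6 Conclusions

Under A1–A4, and with black-box access to the solver and the streams, the local asymptotic minimax mean squared error for the mean progress curve is $V^*/c$. Sharing every stream across all macroreplications can be wasteful, as Eckman et al. [2021] found. Selective sharing can nevertheless be necessary for optimality.

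The procedure in Part 2 of Theorem 1 establishes attainability only. It refines a discretization very slowly, and we make no claim about its computing time or its behavior at small budgets. Our results also take $x^*$ as given and do not address quantile progress curves.

# Appendices

## A Proof of Theorem 1

Throughout, $K$ denotes a finite constant that depends only on $(P,Y)$, $q$ and $\tau$, and may change from line to line. Since $C_\pi\ge1$, a decomposition of finite price converges absolutely in $L^2$ after centering. Hence $\Gamma$ is homogeneous and countably subadditive. The vector measure $\lambda$ has a bounded density with respect to $\Pi$.

### A.1 Approximation by Finite Models

**Lemma 1** *Let $h$ be a square-integrable real function of the outputs at $n\ge0$ fixed solutions in $\mathcal D_0$. Let $\alpha,\beta:\mathcal D\to\mathbb R^q$ be bounded and measurable, and put $g_x:=\alpha(x)Y(x)+\beta(x)h$. Then*

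$$\Gamma\Big(\int g_x\,\Pi(dx)\Big)\le\sqrt{n+1}\int\operatorname{sd}(g_x)\,\Pi(dx).$$

*Proof.* The map $x\mapsto g_x$ is bounded and measurable into a separable $L^2$ space. So there are measurable maps $z_m:\mathcal D_0\to\mathcal D_0$ with countable range such that $\operatorname{sd}(g_{z_m(x)}-g_x)\le2^{-m}$.

Let $G_m:=\int g_{z_m(x)}\Pi(dx)$. This is a countable sum of functions of at most $n+1$ outputs each, so

$$\Gamma(G_m)\le\sqrt{n+1}\Big(\int\operatorname{sd}(g_x)\,\Pi(dx)+2^{-m}\Big).$$

Similarly, $\Gamma(G_{m+1}-G_m)\le\sqrt{n+2}\,2^{1-m}$. Write the integral as $G_m+\sum_{l\ge m}(G_{l+1}-G_l)$ and let $m\to\infty$. $\square$

By separability and dominated convergence, there are measurable maps $z:\mathcal D\to\mathcal D_0$ with finite range for which $d(Y\circ z,Y)$ is arbitrarily small. We may require $z(x^*)=x^*$. Suppose that $Y'(x)$ is square-integrable and equals $\rho(Y(z(x)))$ plus a bounded deterministic function of $x$, where $\rho$ is measurable. Applying Lemma 1 on each level set of $z$ gives

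$$\Gamma\Big(\int(Y-Y')\,d\lambda\Big)\le K\,d(Y,Y').\tag{3}$$

The next lemma uses a cost-weighted form of Maurey's sampling argument [Pisier, 1981].

**Lemma 2** *If $g$ is a square-integrable function of the outputs at finitely many solutions in $\mathcal D_0$, then finite decompositions suffice in (1).*

*Proof.* Take a centered decomposition $g=\sum_jg_j$ with nonzero terms, probe costs $C_j$ and price at most $\Gamma(g)+\epsilon$. We may suppose that it is infinite. Choose $j_0$ so that

$$w:=\sum_{j>j_0}\sqrt{C_j}\operatorname{sd}(g_j)\le\epsilon.$$

The tail $h:=\sum_{j>j_0}g_j=g-\sum_{j\le j_0}g_j$ is a function of finitely many outputs, say $n\ge1$.

For $j>j_0$, let $N_j$ be independent Poisson variables with means $a_j:=n\operatorname{sd}(g_j)/(w\sqrt{C_j})$. Since $\sum_ja_jC_j=n$, almost surely only finitely many $N_j$ are nonzero. Put $\widehat h:=\sum_{j>j_0}(N_j/a_j)g_j$. Averaging over the $N_j$, the price of this sum has mean $w$. Also, $\operatorname{sd}(h-\widehat h)^2$ has mean $\sum_j\operatorname{sd}(g_j)^2/a_j=w^2/n$.

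One probe computes $h-\widehat h$. It simulates the $n$ solutions that determine $h$, and then runs each probe with $N_j>0$, skipping repeats. Its cost is at most $n+\sum_jN_jC_j$, which has mean $2n$. By the Cauchy–Schwarz inequality, this term has mean price at most $\sqrt2\,w$. For some realization of the $N_j$, therefore,

$$g=\sum_{j\le j_0}g_j+\widehat h+(h-\widehat h)$$

is a finite decomposition with price at most $\Gamma(g)+3\epsilon$. $\square$

Call a model $Y'$ *simple* if it takes finitely many values and depends on $x$ only through the cell of a finite Borel partition that contains $x$. Let $y=(y_A)$ be its output vector, with one entry per cell $A$, and let $Q$ be the law of $y$. Write $\Gamma_Q$ for the least price when probes observe $Y'$ and may simulate any cell. Probes of one and two cells show that, for vectors $a_A$ and $a$,

$$\Gamma_Q\Big(\sum_Aa_Ay_A\Big)\le\sum_A|a_A|\operatorname{sd}(y_A),\qquad\Gamma_Q\big(a(y_A-y_B)\big)\le\sqrt2\,|a|\operatorname{sd}(y_A-y_B).\tag{4}$$

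Because the stream is atomless, any other finitely supported law $Q'$ for $y$ can be realized by changing $Y'$ on a set of streams of probability $\|Q'-Q\|_{TV}$.

**Lemma 3** *If $Y^{(n)}$ are simple models with laws $Q_n$, and $d(Y^{(n)},Y)\to0$, then*

$$\limsup_{n\to\infty}\Gamma_{Q_n}\Big(\int Y^{(n)}d\lambda\Big)\le\Gamma(W).$$

*Proof.* Fix $\epsilon>0$ and a finite-range map $z:\mathcal D\to\mathcal D_0$ with $d(Y\circ z,Y)\le\epsilon$. By (3) and Lemma 2, $W_z:=\int Y(z(x))\lambda(dx)$ has a finite decomposition $\sum_jg_j$ with price at most $\Gamma(W)+K\epsilon$. Let $F\subset\mathcal D_0$ be a finite set containing the range of $z$ and every solution used by these probes. Put $y:=(Y(u))_{u\in F}$.

We first make the decomposition stable under small changes of $y$. Each probe and its value $g_j$ are specified by finitely many Borel functions: a decision and a terminal value for each ordered list of distinct elements of $F$. Truncate the terminal values at a high level. Then approximate all these functions in probability by step functions of the same arguments, respecting that truncation level and the available decisions. Use a finite grid of intervals whose endpoints are not atoms of any $Y(u)$, $u\in F$.

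This produces probes and bounded values $g_j'$ that are locally constant at almost every $y$. Their expected costs are arbitrarily close to the original costs, and each $g_j'$ is arbitrarily close to $g_j$ in $L^2$. Assign the remainder $W_z-\sum_jg_j'$ to the fixed group $F$. The new decomposition is an identity on $\mathbb R^F$. Since $F$ is fixed, its price can be kept below $\Gamma(W)+K\epsilon$.

Next, for $u\in F$ and $r>0$, the set $B:=\{x:\|Y(x)-Y(u)\|<r\}$ has positive $\Pi$-measure. Therefore

$$\inf_x\|Y^{(n)}(x)-Y(u)\|\le r+d(Y^{(n)},Y)/\sqrt{\Pi(B)}.$$

So there are solutions $u_n$ with $Y^{(n)}(u_n)\to Y(u)$ in $L^2$. Apply the stable decomposition to $(Y^{(n)}(u_n))_{u\in F}$ in place of $y$. The costs and standard deviations converge, by bounded convergence and the linearity of $W_z$. If two of the $u_n$ share a cell, reusing the output only lowers the cost.

Define $z_n(x):=u_n$ when $z(x)=u$. We have shown that

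$$\limsup_n\Gamma_{Q_n}\Big(\int Y^{(n)}\circ z_n\,d\lambda\Big)\le\Gamma(W)+K\epsilon.$$

By the second bound in (4), replacing $Y^{(n)}\circ z_n$ with $Y^{(n)}$ adds at most $K\,d(Y^{(n)}\circ z_n,Y^{(n)})$. This has limit at most $K\epsilon$. Let $\epsilon\downarrow0$. $\square$

### A.2 Proof of Part 1

Consider a procedure run on a simple model, with streams numbered in order of first use. Fix its randomization, the outcomes of all potential macroreplications, and all streams except the $n$th. Then either stream $n$ is never used, or the procedure's use of it is a probe once repeated visits to a cell are ignored. Call these the *induced probes* of the procedure.

**Lemma 4** *Let $(P,Y)$ satisfy A1–A4, with $Y$ simple and $x^*$ the only minimizer. Let $S$ be an $\mathbb R^q$-valued, mean-zero function of the output vector. Consider a family of procedures whose induced probes all satisfy*

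$$\operatorname{sd}(\mathbb E[S\mid\mathcal F_\pi])^2\le C_\pi.\tag{5}$$

*There are instances $(P_\theta,Y_\theta)$, indexed by $\theta$ near $0\in\mathbb R^q$ and satisfying A1–A4, such that $\|P_\theta-P\|_{TV}+\sup_x\|Y_\theta(x)-Y(x)\|\to0$ as $\theta\to0$. For every small $r>0$,*

$$\liminf_{c\to\infty}\sup_{|\theta|\le r}c\,\mathbb E_\theta|\widehat\mu-\mu(\theta)|^2\ge s^{-2}\big(\sqrt\tau\,v+\mathbb E[S\cdot W]\big)^2.$$

*Proof.* Let $R(X):=\sqrt\tau\,(f(X)-\mathbb Ef(X))/v$, with $R:=0$ if $v=0$. Let $\kappa$ bound $|R|$ and $|S|$. Define

$$dP_\theta:=(1+\theta\cdot R)\,dP,\qquad dQ_\theta:=(1+\theta\cdot S)\,dQ.$$

Realize $Q_\theta$ by a model $Y_\theta$ as described after (4). The objective takes finitely many values and has a unique minimizer, so A1–A4 persist for small $\theta$. Differentiating the ratio that defines $\mu$ gives

$$\operatorname{div}\mu(0)=\frac{\mathbb E[R\cdot f(X)]+\mathbb E[S\cdot W]}{s}=\frac{\sqrt\tau\,v+\mathbb E[S\cdot W]}{s}.\tag{6}$$

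Let $X^{(m)}$ be the outcome of the $m$th macroreplication. Let $S_n$ be the conditional mean of $S$ under $Q$ given the entries observed on stream $n$, with $S_n=0$ for an unused stream. The likelihood of the observations relative to $\theta=0$ is

$$\mathcal L_\theta=\prod_m\big(1+\theta\cdot R(X^{(m)})\big)\prod_n(1+\theta\cdot S_n),$$

where the first product is over the macroreplications actually run.

Under $\theta$, the score $\nabla\log\mathcal L_\theta$ evolves as a martingale over the boundedly many steps of the procedure. Each step changes only one factor, chosen before the step's outcome is seen. The scores of different factors are therefore orthogonal.

Whether the $m$th macroreplication is run does not depend on its outcome. When it is run, its score has second moment

$$\mathbb E\frac{|R|^2}{1+\theta\cdot R}\le\frac{\tau}{1-\kappa|\theta|}.$$

For stream $n$, condition on everything that defines its induced probe $\pi$, and put $S_\pi:=\mathbb E[S\mid\mathcal F_\pi]$. By (5), its score has conditional second moment

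$$\mathbb E\frac{|S_\pi|^2}{1+\theta\cdot S_\pi}\le\frac{C_\pi}{1-\kappa|\theta|}.$$

The expected cost of $\pi$ under $Q_\theta$ is at least $(1-\kappa|\theta|)C_\pi$. Summing over all factors and using the budget constraint yields

$$\mathbb E_\theta|\nabla\log\mathcal L_\theta|^2\le\frac{c}{(1-\kappa|\theta|)^2}.\tag{7}$$

We finish with the van Trees argument [Gill and Levit, 1995]. Let $p$ be a smooth density supported in $\{|\theta|\le r'\}$, where $r'\le r$, with $\mathcal I(p):=\int|\nabla p|^2/p<\infty$. We may assume that the risk is finite. Integration by parts gives

$$\int\mathbb E_\theta\big[(\widehat\mu-\mu(\theta))\cdot\nabla\log(\mathcal L_\theta\,p(\theta))\big]\,p(\theta)\,d\theta=\int p\operatorname{div}\mu\,d\theta.$$

The score has mean zero, so the Cauchy–Schwarz inequality and (7) give

$$\sup_{|\theta|\le r}\mathbb E_\theta|\widehat\mu-\mu(\theta)|^2\ge\frac{(\int p\operatorname{div}\mu\,d\theta)^2}{c(1-\kappa r')^{-2}+\mathcal I(p)}.$$

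Multiply by $c$, let $c\to\infty$ and then $r'\downarrow0$, and use (6). $\square$

Now let $(P,Y)$ be any instance satisfying A1–A4, and fix a small $\epsilon>0$. Choose a finite-range map $z:\mathcal D\to\mathcal D_0$ with $z(x^*)=x^*$ and $d(Y\circ z,Y)\le\epsilon$. Choose a finite-valued rounding map $\rho$ such that, for each $u$ in the range of $z$, the variable $\rho(Y(u))$ has positive variance and $\|\rho(Y(u))-Y(u)\|<\epsilon/2$. Define

$$Y'(x):=\rho(Y(z(x)))-\epsilon\,\mathbb I(x=x^*).$$

This model is simple; denote its law by $Q$. The instance $(P,Y')$ satisfies A1–A4 and has $x^*$ as its only minimizer. Moreover, $d(Y',Y)\le3\epsilon$ and $\sup_x\|Y'(x)\|<b$.

Every probe for $Y'$ can be carried out by a probe for $Y$ at no greater cost. Hence (3) gives $\Gamma(W)\le\Gamma_Q(\int Y'd\lambda)+K\epsilon$. The quantities $s',\mu',v'$ of $(P,Y')$ are within $K\epsilon$ of $s,\mu,v$. By (4), the vector $W':=\int Y'd\lambda'$ therefore satisfies

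$$\Gamma_Q(W')\ge\Gamma(W)-K\epsilon.$$

We choose $S$ by duality, as in the optimal-design theorems of Elfving [1952] and Sagnol [2011]. The function $\Gamma_Q$ is a norm on the finite-dimensional space of centered $\mathbb R^q$-valued functions on the support of $Q$. By the Hahn–Banach theorem, some $S$ in this space satisfies

$$\mathbb E[S\cdot W']=\Gamma_Q(W'),\qquad\mathbb E[S\cdot h]\le\Gamma_Q(h)\ \text{ for all }h.$$

Taking $h=\mathbb E[S\mid\mathcal F_\pi]$ gives $\operatorname{sd}(h)^2\le\sqrt{C_\pi}\operatorname{sd}(h)$. Thus (5) holds for every probe.

Apply Lemma 4 to $(P,Y')$. If $3\epsilon<\delta$ and $r$ is small, the perturbed instances lie in $\mathcal U_\delta$. Therefore

$$\liminf_c\mathcal R_{c,\delta}\ge\frac{\big(\sqrt\tau\,v'+\Gamma_Q(W')\big)^2}{s'^2}\ge V^*-K\epsilon.$$

Letting $\epsilon\downarrow0$ proves Part 1. $\square$

### A.3 Proof of Part 2

The procedure fits a simple model, runs the best design for that model, and corrects for the approximation. Its pilot uses medians of means [Nemirovsky and Yudin, 1983]. Its bias is a sum of products of pilot errors, as with the augmented estimators that originate in Robins et al. [1994].

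Fix $\gamma\in(0,1/4)$ with $(1-2\gamma)^{-1}\le1+\eta$. Let $\mathcal A_k$ be nested finite partitions of $\mathcal D$ that generate its Borel sets. Let $\rho_k$ round toward zero to the grid $\{j/k:j\in\mathbb Z,\ |j|\le k^2\}$. Let $\Omega_k$ be the set of vectors with one grid value per cell of $\mathcal A_k$. Choose $k=k(c)\to\infty$ so slowly that, for large $c$, both $|\Omega_k|$ and the number of probes on $\Omega_k$ are at most $\log c$. Put $n:=\lceil c^{9/10}\rceil$.

Let $(P',Y')$ be the instance being simulated. All samples below are fresh.

1. **Choose Representatives.** Draw $n$ independent solutions from $\Pi'$, using at most one macroreplication for each. Let $z(x)$ be the first draw in the cell of $x$, or $x_0$ if there is none. Define the simple model $Z(x):=\rho_k(Y'(z(x)))$. Given $z$, let $Q$ be its law on $\Omega_k$, and let $\phi(x):=\mathbb EZ(x)$.

2. **Run a Pilot.**

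   (a) Evaluate $Z$ in every cell on each of $n$ streams. Let $\widehat Q$ be the empirical law and $\widetilde\phi$ the empirical mean function. Put $\widetilde Q:=(1-c^{-1/4})\widehat Q+c^{-1/4}\operatorname{Unif}(\Omega_k)$.

   (b) Let $\widetilde P$ be the empirical law of $n$ macroreplications. Put $\widetilde v:=\operatorname{sd}_{\widetilde P}(\widetilde\phi(X))+c^{-1/10}$.

   (c) Estimate $f'(x_0)$, $f'(x^*)$ and each $\int f'dP_i'$ by the median of $\lceil c^{1/10}\rceil$ means of $\lceil c^{4/5}\rceil$ independent unbiased observations. Substitute these into the definitions of $s$ and $\mu$ to obtain $\widetilde s$ and $\widetilde\mu$.

3. **Optimize the Fitted Model.** Form $\widetilde\lambda$ from $\widetilde P$ and $\widetilde\mu$, and put $\widetilde W(y):=\sum_A\widetilde\lambda(A)y_A$. Find a least-price decomposition $\widetilde W=\sum_\pi g_\pi$ under $\widetilde Q$, with one term per probe. This finite-dimensional convex problem has a minimizer; take the centered one of least norm. Since $\widetilde Q$ has full support, adding a constant to one term makes the decomposition an identity on $\Omega_k$. Let $\widetilde C_\pi$ and $\widetilde\sigma_\pi$ be the costs and standard deviations under $\widetilde Q$, and set
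$$H:=\sqrt\tau\,\widetilde v+\sum_\pi\sqrt{\widetilde C_\pi}\,\widetilde\sigma_\pi,\qquad B:=(1-2\gamma)c.$$

4. **Run the Main Experiment.** Average $\widetilde\phi(X)$ over $1+\lfloor B\widetilde v/(H\sqrt\tau)\rfloor$ macroreplications to obtain $\overline\phi$. For each $\pi$, average $g_\pi$ over $1+\lfloor B\widetilde\sigma_\pi/(H\widetilde C_\pi^{1/2})\rfloor$ independent runs of $\pi$ on $Z$ to obtain $\overline g_\pi$.

5. **Correct the Approximation.** Put $e(x):=Y'(x)-Z(x)$. Let $\overline D$ be the average of $\lfloor\gamma c/(\tau+2q+4)\rfloor$ independent copies of the vector with entries
$$e(X_i)-\widetilde\mu_ie(x_0)-(1-\widetilde\mu_i)e(x^*).$$
Each copy uses one macroreplication and one stream.

6. **Report.** Compute
$$\Lambda:=\overline\phi-\mathbb E_{\widetilde P}\widetilde\phi(X)+\sum_\pi\overline g_\pi+\overline D,\qquad\check\mu:=\widetilde\mu+\Lambda/\widetilde s.$$
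Report the projection of $\check\mu$ onto $[-c,c]^q$. If $\widetilde s=0$, or if the budget runs out at any stage, stop and report $0$.

Fix the central instance $(P,Y)$ and let $(P',Y')\in\mathcal U_\delta$. For small $\delta$,

$$s'\ge s/2,\qquad|s'-s|+|\mu'-\mu|\le K\delta,\qquad|v'-v|\le K\sqrt\delta.$$

All limits in $c$ below are uniform over $\mathcal U_\delta$.

*Accuracy of the pilot.* Let $\mathcal E$ be the event that every $\widehat Q(\{y\})$, every $\widetilde P_i(A)$ for $A\in\mathcal A_k$, and every median is within $c^{-1/3}$ of its target. Hoeffding's inequality controls the frequencies. By Chebyshev's inequality, each mean in Step 2(c) misses its target by more than $c^{-1/3}$ with probability at most $b^2c^{-2/15}$. A binomial tail bound then controls the medians. Thus $\Pr(\mathcal E^c)=O(c^{-4})$.

On $\mathcal E$, the errors in $\widetilde s$, $\widetilde\mu$ and $\widetilde\phi$ are at most $c^{-1/3+o(1)}$. So are the errors in the $\widetilde P_i$ summed over cells, and the difference between $\operatorname{sd}_{\widetilde P}(\widetilde\phi(X))^2$ and $\operatorname{sd}_{P'}(\widetilde\phi(X))^2$. Since $c^{-1/3}\le c^{-1/4}/|\Omega_k|$ for large $c$, we obtain

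$$Q\le(1+o(1))\widetilde Q,\qquad\|\widetilde Q-Q\|_{TV}\le2c^{-1/4},\qquad\operatorname{sd}_{P'}(\widetilde\phi(X))\le\widetilde v\le\operatorname{sd}_{P'}(\phi(X))+o(1).\tag{8}$$

*Cost.* Steps 1 and 2 cost $o(c)$, and Step 5 costs at most $\gamma c$. Given a pilot in $\mathcal E$, (8) bounds the expected cost of Step 4 by $(1+o(1))B$. That cost is a sum of $O(c)$ independent terms, each at most $\max(\tau,\log c)$. By Hoeffding's inequality, the budget runs out with probability $O(c^{-4})$.

The reported estimate always has squared error $O(c^2)$. Hence $\mathcal E^c$ and budget overruns together contribute $o(1)$ to the risk. For large $c$, the projection cannot increase the error. It therefore suffices to study $\check\mu$ on $\mathcal E$, ignoring the budget limit.

*Bias and variance.* Condition on Steps 1 and 2, and assume $\mathcal E$. Adding the means of the terms of $\Lambda$ gives

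$$\mathbb E\Lambda_i=s'(\mu_i'-\widetilde\mu_i)+\int(\widetilde\phi-\phi)\,d(P_i'-\widetilde P_i).$$

The conditional bias of $\check\mu_i$ is therefore

$$(\mu_i'-\widetilde\mu_i)\Big(\frac{s'}{\widetilde s}-1\Big)+\frac1{\widetilde s}\int(\widetilde\phi-\phi)\,d(P_i'-\widetilde P_i).$$

Its magnitude is at most $c^{-2/3+o(1)}=o(c^{-1/2})$.

By (8), $\operatorname{sd}_Q(g_\pi)^2\le(1+o(1))\widetilde\sigma_\pi^2$. The averages in Step 4 thus have total variance at most $(1+o(1))H^2/B$. Define

$$\Delta^2:=\int\|Y'(x)-Z(x)\|^2\,\Pi'(dx).$$

The total variance of $\overline D$ is at most $K\Delta^2/(\gamma c)$. Consequently,

$$c\,\mathbb E\big[|\check\mu-\mu'|^2\,\big|\,\text{Steps 1, 2}\big]\le\frac{1+o(1)}{s'^2}\Big(\frac{H^2}{1-2\gamma}+\frac{K\Delta^2}{\gamma}\Big)+o(1).\tag{9}$$

*Bounding $\Delta$.* Let $\overline Y_k$ be the $\Pi$-average of $Y$ over each cell of $\mathcal A_k$, set to zero on null cells. Martingale convergence gives $d(\overline Y_k,Y)\to0$. The models $\overline Y_k$, $Y'$, $\rho_k(Y')$ and $Z$ all have norm at most $b$ at every $x$.

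Given that cell $A$ is hit in Step 1, its representative has law $\Pi'(\cdot\mid A)$. The expected $\Pi'$-mass of the cells that are missed is at most $|\mathcal A_k|/n$. Compare both $Y'$ and $Z$ with $\overline Y_k$, and then replace $\Pi'$ by $\Pi$ using $\|\Pi'-\Pi\|_{TV}\le\delta$. This gives

$$\mathbb E\Delta^2\le2\,d(Y',\overline Y_k)^2+2\,d(\rho_k(Y'),\overline Y_k)^2+K\delta+o(1).$$

Pointwise, $|\rho_k(Y')-Y'|\le1/k+(|Y|-k)^++|Y'-Y|$. Hence $d(\rho_k(Y'),Y')\le\delta+o(1)$, and

$$\mathbb E\Delta^2\le K\delta+o(1).\tag{10}$$

*Bounding $H$.* On $\mathcal E$, (8) lets us realize $\widetilde Q$ by a simple model $\widetilde Y$ with

$$\sup_x\|\widetilde Y(x)-Z(x)\|\le2k(2c^{-1/4})^{1/2}=o(1).$$

By (4), $H\le K$ throughout $\mathcal E$. We also have

$$d(\widetilde Y,Y)\le\Delta+K\sqrt\delta+o(1),\qquad\widetilde v\le v+K(\Delta+\sqrt\delta)+o(1),$$

$$\sum_A|\widetilde\lambda(A)-\lambda(A)|\le K\delta+o(1).$$

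The last bound and (4) give $\Gamma_{\widetilde Q}(\widetilde W)\le\Gamma_{\widetilde Q}(\int\widetilde Yd\lambda)+K\delta+o(1)$. Now fix $\epsilon>0$. By Lemma 3, there is $\delta_0>0$ such that, for large $c$,

$$H\le\sqrt\tau\,v+\Gamma(W)+\epsilon\quad\text{on }\mathcal E\cap\{\Delta\le\delta_0\},\text{ provided }\delta\le\delta_0.$$

By (10) and Markov's inequality, $\Pr(\Delta>\delta_0)\le(K\delta+o(1))/\delta_0^2$.

Take expectations in (9) over $\mathcal E$. Letting $c\to\infty$, then $\delta\downarrow0$, and then $\epsilon\downarrow0$ gives

$$\lim_{\delta\downarrow0}\limsup_{c\to\infty}\mathcal R_{c,\delta}\le\frac{V^*}{1-2\gamma}\le(1+\eta)V^*.\qquad\square$$

## B Proof of Proposition 1

*Part 1.* Here $W=\int Y\,dP-U$. Lemma 1 with $n=0$, together with the fixed group $\{x_0,x^*\}$, gives

$$\Gamma(W)\le\mathbb E\sigma(X)+\sqrt2\operatorname{sd}(U).$$

Jensen's inequality then yields $V^*\le V_{\rm ind}$.

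For strictness, let $\varrho(x)$ be the correlation between $Y(x)$ and $U$. Put $A:=\{x:\varrho(x)>0\}$ and $a:=\int_A\sigma\,dP>0$. For small $\epsilon>0$, write

$$W=\epsilon\int_A\Big(Y(x)-\frac{\sqrt2\,\sigma(x)U}{\operatorname{sd}(U)}\Big)P(dx)+\int(1-\epsilon\mathbb I_A)Y\,dP-\Big(1-\frac{\sqrt2\,\epsilon a}{\operatorname{sd}(U)}\Big)U.$$

Apply Lemma 1 with $n=2$ to the first term, and price the other two as before. This gives

$$\Gamma(W)\le\mathbb E\sigma(X)+\sqrt2\operatorname{sd}(U)-\epsilon\int_A\sigma\Big(3-\sqrt{9-6\sqrt2\,\varrho}\Big)\,dP.$$

The last integral is positive.

*Part 2.* Let $\Gamma_{\rm lin}\ge\Gamma$ be the restricted infimum. Let $\mathsf P$ denote coordinatewise orthogonal projection onto the closed span of the centered outputs at solutions in $\mathcal D_0$. Then $\mathsf PW=W$, and $\mathsf P$ is continuous. By countable subadditivity, it suffices to prove

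$$\Gamma_{\rm lin}(\mathsf Pg)\le\sqrt{C_\pi}\operatorname{sd}(g)$$

for every centered, $\mathcal F_\pi$-measurable $g$.

Let $F$ be the finite set of solutions that $\pi$ may use. For $B\subset F$, write $Y_B$ for the outputs at $B$. An element of the Gaussian span that is uncorrelated with $Y_F$ is independent of $g$. Hence $\mathsf Pg$ is linear in the centered $Y_F$.

Apply the Hahn–Banach argument of Appendix A.2 to the norm $\Gamma_{\rm lin}$ on such linear functions. Since Gaussian conditional means are linear, it gives a centered linear $S$ with

$$\mathbb E[S\cdot g]=\Gamma_{\rm lin}(\mathsf Pg),\qquad\operatorname{sd}(\mathbb E[S\mid Y_B])^2\le|B|\ \text{ for all }B\subset F.$$

The event $E_B$ that $\pi$ simulates exactly the set $B$ is determined by $Y_B$. On that event, $\mathbb E[S\mid\mathcal F_\pi]=\mathbb E[S\mid Y_B]$. The residual $S-\mathbb E[S\mid Y_B]$ is independent of $Y_B$, so

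$$\mathbb E\big|S-\mathbb E[S\mid\mathcal F_\pi]\big|^2=\sum_B\Pr(E_B)\,\mathbb E\big|S-\mathbb E[S\mid Y_B]\big|^2.$$

Subtracting both sides from $\mathbb E|S|^2$ gives

$$\operatorname{sd}(\mathbb E[S\mid\mathcal F_\pi])^2\le\sum_B\Pr(E_B)\,|B|=C_\pi.$$

The Cauchy–Schwarz inequality now yields $\mathbb E[S\cdot g]\le\sqrt{C_\pi}\operatorname{sd}(g)$, as required.

*Part 3.* The model of Example 2 is simple and has a unique minimizer. Let $S:=\sqrt J\,I\sum_{j=1}^J\zeta_j$, so that $\mathbb E[SW]=J^{-1/2}$. For a probe $\pi$, let $B$ be the random set of solutions among $1,\dots,J$ that it simulates. Then

$$\mathbb E[S\mid\mathcal F_\pi]=\sqrt J\,I\sum_{j\in B}\zeta_j.$$

Given $I=1$, the signs revealed by the probe are martingale differences with unit variance. Hence

$$\operatorname{sd}(\mathbb E[S\mid\mathcal F_\pi])^2=\mathbb E\big[\,|B|\,\big|\,I=1\big].$$

The induced probes of a fixed-group procedure are fixed groups. For these the right side is at most $C_\pi$, so Lemma 4 gives the bound $1/J$. If instead $|B|\le r$ always, the right side is at most $rC_\pi$. Applying Lemma 4 to $S/\sqrt r$ then gives the bound $1/(rJ)$. $\square$
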